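\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\bigo}{\mathcal{O}}
\newcommand{\OPT}{\textup{OPT}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\lca}{\operatorname{lca}}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Graph Partitioning with Demands: Small Slack and Exact Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textsc{Graph Partitioning with Demands} (GPD) asks for a cheapest set of supply edges whose removal leaves at most a $\rho$-fraction of the total demand inside any component. For fixed $\rho<\eta$, Szyfelbein and Dereniowski gave a bi-criteria algorithm that meets the weaker threshold $\eta$ at cost $\bigo_{\rho,\eta}(\sqrt{\log n})\cdot\OPT_\rho$. The hidden factor grows quadratically in $1/(\eta-\rho)$.

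Our main result is a randomized polynomial-time algorithm with ratio
\[
\bigo\Big(\sqrt{\log k\cdot\log\min\{k,\,2/(\eta-\rho)\}}\Big),
\]
where $k\le n$ is the number of demand endpoints and $0\le\rho\le\eta<1$ are part of the input. This improves the dependence on the slack exponentially and allows the slack to be zero. For $\eta=\rho$ we get a single-criterion $\bigo(\log k)$-approximation, which matches the best ratio known for the special case \textsc{Multicut}. With polynomially bounded capacities, we get a single-criterion $\bigo(\sqrt{\log n\log\log n})$-approximation for all but a vanishing fraction of the thresholds.

On $K_h$-minor-free supply graphs the same method gives a single-criterion $\bigo(\log h)$-approximation. On supply trees with fixed $\rho$, we lower the ratio from $4+\varepsilon$ to $2$, which is optimal under the Unique Games Conjecture. For \textsc{Hierarchical Clustering with Demands}, we replace $n$ in the ratio $\bigo(\sqrt{\log n})$ by the vertex cover number of the demand graph.
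\end{abstract}

\section{Introduction}

Cutting a graph into small pieces at low cost is the basic step of many divide-and-conquer algorithms. The classical algorithms for it are bi-criteria: they compete with the best solution for one size bound, but only meet a larger one. With a constant gap between the two bounds, Leighton and Rao~\cite{LR} obtained the ratio $\bigo(\log n)$, and Arora, Rao, and Vazirani~\cite{ARV} lowered it to $\bigo(\sqrt{\log n})$.

Szyfelbein and Dereniowski~\cite{SD} proposed to measure a piece by the demand it contains. An instance $G=(V,E,D,c,w)$ has $n$ vertices, supply edges $E$ with capacities $c$, and demand edges $D$ with weights $w$. Write $w(S)$ for the weight of the demand edges lying inside $S\subseteq V$, and let $W=w(V)$. A set $C\subseteq E$ is \emph{$\rho$-feasible} if no component of $G\setminus C$ has demand above $\rho W$. \textsc{Graph Partitioning with Demands} (GPD) asks for a $\rho$-feasible set of minimum capacity $\OPT_\rho(G)$. Its hierarchical version, \textsc{Hierarchical Clustering with Demands} (HCD), asks for a rooted tree $\cT$ with leaf set $V$ that minimizes
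\[
c(\cT)=\sum_{uv\in E}c(uv)\cdot w\big(V_{\lca_\cT(u,v)}\big),
\]
where the cluster $V_x$ consists of the leaves under the node $x$.

The main theorem of~\cite{SD} finds, for fixed $0<\rho<\eta<1$, an $\eta$-feasible set of cost $\bigo_{\rho,\eta}(\sqrt{\log n})\cdot\OPT_\rho(G)$. In terms of the \emph{slack} $\sigma=\eta-\rho$, the ratio given by their analysis is
\begin{equation}\label{eq:old}
\bigo\Big(\log(2/\eta)\cdot(\eta/\sigma)^2\cdot\sqrt{\log n}\Big).
\end{equation}
Two examples show why the first two factors matter. For $\rho=1/2$, the ratio exceeds $\log n$ once $\sigma$ drops below $(\log n)^{-1/4}$. Enforcing the threshold exactly takes $\sigma$ of order $1/W$, and then the ratio is of order at least $W^2$. At the other end, take unit demands and $\eta<1/W$. Every demand pair must now be separated, so the problem is \textsc{Multicut}. Here~\eqref{eq:old} gives only $\bigo(\log^{3/2}n)$, although $\bigo(\log n)$ is known~\cite{GVY}.

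This raises the question of how much slack GPD really needs, and whether one algorithm can attain both the ratio of~\cite{ARV} for constant slack and the ratio of~\cite{GVY} for no slack. We give such an algorithm.

\subsection{Our results and techniques}

Let $k$ be the number of endpoints of demand edges, and let $\tau\le k$ be the vertex cover number of the demand graph. Table~\ref{tab} compares our bounds with those of~\cite{SD}.

\begin{table}[t]
\centering\small
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llllll}
\hline
Problem & Supply graph & Thresholds & In~\cite{SD} & Here & Reference\\
\hline
GPD & General & any $\rho<\eta$ & \eqref{eq:old}$^*$ & $\bigo(\sqrt{\log k\log(2/\sigma)})^*$ & Theorem~\ref{thm:main}\\
GPD & General & any $\rho$ & --- & $\bigo(\log k)$ & Theorem~\ref{thm:main}\\
GPD & General & almost all $\rho$ & --- & $\bigo(\sqrt{\log n\log\log n})^\dagger$ & Corollary~\ref{cor:most}\\
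GPD & $K_h$-minor-free & any $\rho$ & --- & $\bigo(\log h)$ & Theorem~\ref{thm:main}\\
GPD & Tree & fixed $\rho$ & $4+\varepsilon$ & $2$ & Theorem~\ref{thm:tree}\\
GPD & General & fixed $\rho<\eta$ & $\bigo(\sqrt{\log n})^*$ & $\bigo(\sqrt{\log 2\tau})^*$ & Corollary~\ref{cor:tau}\\
HCD & General & & $\bigo(\sqrt{\log n})$ & $\bigo(\sqrt{\log 2\tau})$ & Theorem~\ref{thm:hcd}\\
\hline
\end{tabular}
\caption{Approximation ratios. Only the entries marked $^*$ are bi-criteria. The entry marked $^\dagger$ assumes polynomially bounded capacities.}
\label{tab}
\end{table}

Our main result is Theorem~\ref{thm:main}. Since $\log(2/\sigma)=\log(2/\eta)+\log(\eta/\sigma)$, it improves the first factor of~\eqref{eq:old} quadratically and the second exponentially. By the second example above, replacing $\sqrt{\log(2/\sigma)}$ with any function of smaller order would give an $o(\log n)$-approximation for \textsc{Multicut}, which is a long-standing open problem. For fixed $\rho<\eta$, the worst-case dependence on $n$ remains $\sqrt{\log n}$.

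We begin with random partitions that rarely cut a short edge and keep a distant pair together with probability at most $\xi$. In metrics of negative type, they cost a factor $\bigo(\sqrt{\log k\log(2/\xi)})$. Applied to a semidefinite version of the anchored relaxation of~\cite{SD}, they bring every component to within one percent of the threshold, up to an additive $\sigma W/2$.

The main step removes the remaining excess $q$ of a component. This is a covering problem: we must cut off sets that are not too large and are together incident to $q$ units of demand. A small-set rounding covers a constant fraction of what the optimum covers. Repeating it until the slack is reached would lose a further factor $\log(1/\sigma)$, and we show that eight repetitions suffice. To this end we first cut off a level set of a fractional solution, so that every remaining demand edge is fractionally covered to an extent below $1/2$. Covering such edges then reduces the excess twice as fast as it uses up the fractional solution. If the small-set rounding fails, it gives a linear inequality that separates the fractional solution from the optimum, and we pass this inequality to the ellipsoid method.

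Finally, on trees we combine the separator enumeration of~\cite{SD} with an extreme-point argument. The resulting ratio $2$ matches the $2-\varepsilon$ hardness proved there under the Unique Games Conjecture.

\subsection{Related work}

For vertex weights, Even, Naor, Rao, and Schieber~\cite{ENRS} gave bi-criteria $\bigo(\log n)$-approximations by spreading metrics. Krauthgamer, Naor, and Schwartz~\cite{KNS} obtained $\bigo(\sqrt{\log n\log(1/\rho)})$ while doubling the allowed size. Our partitions are close to their rounding and to the orthogonal separators of Chlamt\'a\v{c}, Makarychev, and Makarychev~\cite{CMM}, and we assemble them from known tools~\cite{ALN,CCGGP,CKR,CF}. Lemma~\ref{lem:cover} adapts the spreading constraints and the greedy accumulation that Bansal et al.~\cite{BFK} use for weighted \textsc{Small-Set Expansion}.

Exact size constraints are usually handled with the tree distributions of R\"acke~\cite{Racke}. One can also get a single-criterion $\bigo(\log n)$ ratio for GPD by composing these with the tree algorithms of~\cite{SD}. That route loses a logarithm whatever the slack is, even on planar graphs. \textsc{Multicut}, the case $\rho=0$, has an $\bigo(\log k)$-approximation~\cite{GVY}, and a constant-factor approximation when a fixed minor is excluded~\cite{TV}. Theorem~\ref{thm:main} extends both bounds to every threshold.

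Treating heavily and lightly covered elements separately is an idea of Inamdar and Varadarajan~\cite{IV} for \textsc{Partial Set Cover}, and Chekuri, Quanrud, and Zhang~\cite{CQZ} handle the latter elements by maximum coverage. In our setting the sets are implicit and the natural relaxation does not certify that a good one exists. We overcome this with the round-or-cut method of Carr, Fleischer, Leung, and Phillips~\cite{CFLP}. On trees, we guess the most expensive element, as is done for \textsc{Partial Vertex Cover}~\cite{BB}, and keep the better covered side of each demand, as is done for \textsc{Partial Multicut}~\cite{GNS,Mestre}.

\section{Preliminaries}

Capacities and demands are positive integers, since edges of value zero can be deleted at the outset, and $D\ne\emptyset$. The set of endpoints of demand edges is $K$, so $k=|K|\ge2$. For $S\subseteq V$, the set $\delta_E(S)$ consists of the supply edges leaving $S$, and $\delta_D[S]$ consists of the demand edges with at least one endpoint in $S$. For sets of edges, $c(\cdot)$ and $w(\cdot)$ denote total capacity and total weight. Let $\deg(v)=w(\delta_D[\{v\}])$ and $\vol(S)=\sum_{v\in S}\deg(v)$. Then
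\begin{equation}\label{eq:vol}
2w(S)\le\vol(S)\le2w(\delta_D[S])\qquad\text{and}\qquad\vol(V)=2W.
\end{equation}

It is convenient to use absolute thresholds. A set $C\subseteq E$ is \emph{$B$-bounded} if every component of $G\setminus C$ has demand at most $B$, and $\OPT(G,B)$ is the least capacity of such a set. Thus $\OPT_\rho(G)=\OPT(G,\rho W)$. Restricting an optimal solution to vertex-disjoint induced subgraphs $H_1,H_2,\dots$ shows that
\begin{equation}\label{eq:super}
\sum_i\OPT(H_i,B)\le\OPT(G,B).
\end{equation}

Metrics may assign distance zero to distinct points. We write $\Ball(a,r)=\{v:d(a,v)\le r\}$ and $t_+=\max\{t,0\}$. A metric $d$ is of \emph{negative type} if $\sqrt d$ is Euclidean. This condition can be imposed in a semidefinite program. The \emph{component metric} of $C\subseteq E$ is $0$ within components of $G\setminus C$ and $1$ between them. It is of negative type and satisfies $\sum_{uv\in E}c(uv)d(u,v)\le c(C)$.

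All input parameters are rational. Outside Section~\ref{sec:tree}, our algorithms are randomized and run in expected polynomial time. They always return a set with the stated bound on component demands, because this can be checked and $E$ is available as a fallback. The cost bounds hold \emph{with high probability}, meaning that the failure probability is exponentially small in the input length. As is customary, we treat semidefinite programs as exactly solvable and continuous distributions as exactly samplable.

\section{Warm Up: Partitioning Schemes}

Let $X\subseteq V$ be a nonempty set of \emph{anchors}, and let $\alpha\ge1$ and $\xi\ge0$. An \emph{$(\alpha,\xi)$-scheme} for $(G,X)$ is a polynomial-time procedure that takes a negative-type metric $d$ on $V$ and a scale $\Delta>0$, and returns a random partition $\cP$ of $V$ with
\begin{align}
\Pr[\cP(u)\ne\cP(v)]&\le\alpha\cdot d(u,v)/\Delta&&\text{for all }uv\in E,\label{eq:cut}\\
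\Pr[\cP(a)=\cP(v)]&\le\xi&&\text{for all }a\in X,\ v\in V\text{ with }d(a,v)>\Delta.\label{eq:far}
\end{align}
Here $\cP(v)$ is the part containing $v$. We first construct schemes and then use them to meet the threshold approximately.

\subsection{Constructing the schemes}

\begin{theorem}\label{thm:schemes}
Every pair $(G,X)$ has
\begin{enumerate}[label=\textup{(\alph*)}]
\item an $\big(\bigo(\sqrt{\log(2|X|)\log(2/\xi)}),\,\xi\big)$-scheme for every $\xi\in(0,1)$;
\item an $\big(\bigo(\log(2|X|)),\,0\big)$-scheme;
\item an $\big(\bigo(\log h),\,0\big)$-scheme, if the supply graph is $K_h$-minor-free.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (b) and (c) restate known decompositions, and we verify them in Appendix~\ref{app:schemes}. For (a) we use two known results.
\begin{itemize}
\item \emph{Random zero sets} (\cite[Theorem~3.1]{ALN}, based on~\cite{ARV,Lee,CGR}). There are constants $C_0\ge1$ and $p\in(0,1)$ with the following property. Given a negative-type metric on $X$ and $\Delta'>0$, one can sample $Z\subseteq X$ in polynomial time so that, whenever $d(a,b)\ge\Delta'$, with probability at least $p$ both $a\in Z$ and $d(b,Z)\ge\Delta'/(C_0\sqrt{\log_2(2|X|)})$.
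\item \emph{Euclidean partitions}~\cite{CCGGP}. Given a finite subset of $\mathbb R^N$ and $R>0$, one can sample in polynomial time a partition into parts of diameter at most $R$ that separates any $y,y'$ with probability $\bigo(\sqrt N)\cdot\|y-y'\|_2/R$.
\end{itemize}

Put $\zeta=\Delta/(4C_0\sqrt{\log_2(2|X|)})$. With probability $1/2$ let $Z=X$, and otherwise let $Z$ be a random zero set for $\Delta'=\Delta/2$. Fix $a\in X$ and $v\in V$ with $d(a,v)>\Delta$. We claim that
\begin{equation}\label{eq:zero}
\Pr[a\in Z\text{ and }d(v,Z)\ge\zeta]\ge p/2.
\end{equation}
If $d(v,X)\ge\zeta$, the choice $Z=X$ works. Otherwise some $b\in X$ has $d(v,b)<\zeta$, so $d(a,b)\ge\Delta/2$. With probability at least $p/2$ we then have $a\in Z$ and $d(b,Z)\ge2\zeta$, which gives $d(v,Z)\ge\zeta$.

Draw $N=\lceil16p^{-1}\ln(2/\xi)\rceil$ independent copies $Z_1,\dots,Z_N$, and define $\varphi\colon V\to\mathbb R^N$ by $\varphi_i(u)=\min\{1,d(u,Z_i)/\zeta\}$. Let $\cP$ be induced by the Euclidean partition of $\varphi(V)$ with $R=\sqrt{pN}/3$. The map $\varphi$ is $(\sqrt N/\zeta)$-Lipschitz, so vertices $u,u'$ are separated with probability $\bigo(\sqrt N)\cdot d(u,u')/\zeta$. This gives~\eqref{eq:cut}. By the Chernoff bound, the event in~\eqref{eq:zero} occurs for at least $pN/4$ indices, except with probability $e^{-pN/16}\le\xi$. When it does, $\|\varphi(a)-\varphi(v)\|_2\ge\sqrt{pN}/2>R$. This gives~\eqref{eq:far}.
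\end{proof}

\subsection{Meeting the threshold approximately}

\begin{theorem}\label{thm:coarse}
Let $X$ be a vertex cover of the demand graph, and let $B\ge0$, $\varepsilon\in(0,1]$ and $\sigma\in[0,1]$. Given an $(\alpha,\sigma^2/16)$-scheme for $(G,X)$, one can find in polynomial time a partition of $V$ whose parts have demand at most $(1+\varepsilon)B+\sigma W/2$ and whose crossing edges have capacity $\bigo(\alpha/\varepsilon)\cdot\OPT(G,B)$.
\end{theorem}
\begin{proof}
We solve the anchored relaxation of~\cite{SD} over negative-type metrics $d$ on $V$:
\[
\min\sum_{uv\in E}c(uv)d(u,v)\quad\text{subject to}\quad
\sum_{uv\in D}w(uv)\big(1-d(a,u)-d(a,v)\big)_+\le B\quad\forall a\in X.
\]
For a component metric, the left side of the constraint is the demand of the component of $a$. Hence the optimal value is at most $\OPT(G,B)$. Put $\Delta=\varepsilon/(2+2\varepsilon)$. As $1-2\Delta=1/(1+\varepsilon)$, the constraints imply $w(\Ball(a,\Delta))\le(1+\varepsilon)B$ for all $a\in X$.

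Sample $\cP$ at scale $\Delta$. Let $Y_a$ be the weight of the demand edges that lie inside $\cP(a)$ and have an endpoint outside $\Ball(a,\Delta)$. By~\eqref{eq:far}, $\EE[Y_a]\le\sigma^2W/16$. Assign each demand edge to one of its endpoints in $X$, and let $\nu(a)$ be the weight assigned to $a$. Then $Y=\sum_{a\in X}\nu(a)Y_a$ has $\EE[Y]\le\sigma^2W^2/16$.

Suppose that a part $P$ has $w(P)>(1+\varepsilon)B+\sigma W/2$. Then $Y_a>\sigma W/2$ for every $a\in P\cap X$, and $\nu(P\cap X)\ge w(P)>\sigma W/2$. Consequently $Y>\sigma^2W^2/4$. This has probability at most $1/4$ by Markov's inequality, and probability $0$ if $\sigma=0$. By~\eqref{eq:cut}, the crossing capacity exceeds $(4\alpha/\Delta)\cdot\OPT(G,B)$ with probability at most $1/4$. So a sample meets both requirements with probability at least $1/2$. We repeat and keep the cheapest sample that satisfies the demand bound.
\end{proof}

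Take $\sigma=\eta-\rho$, $\varepsilon=\sigma/2$ and $B=\rho W$, and let $X$ be the vertex set of a maximal matching in the demand graph, so that $|X|\le2\tau$. Theorem~\ref{thm:schemes}(a) then yields the following.

\begin{corollary}\label{cor:tau}
For fixed $0\le\rho<\eta<1$, an $\eta$-feasible set of cost $\bigo_{\rho,\eta}(\sqrt{\log2\tau})\cdot\OPT_\rho(G)$ can be found in polynomial time.
\end{corollary}

\section{Applications of Partitioning Schemes}

\subsection{Graph Partitioning with Demands}

Because of the factor $1/\varepsilon$, Theorem~\ref{thm:coarse} cannot handle small slack by itself. We use it only with $\varepsilon=1/100$. We first treat instances whose total demand is just above the threshold, and then reduce all instances to these.

\subsubsection{Instances with small excess}

\begin{theorem}\label{thm:fine}
Let $q=W-B$ and suppose that $0\le s<q\le W/50$. Given an $(\alpha,\xi)$-scheme for $(G,K)$ with $\xi\le s/(48W)$, one can find in polynomial time a $(B+s)$-bounded set of cost $\bigo(\alpha)\cdot\OPT(G,B)$.
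\end{theorem}
\begin{proof}
If $\emptyset$ is $B$-bounded, we return it. Otherwise we run the algorithm below for every power of two $\beta$ between $1$ and $2c(E)$, and return the cheapest solution found. Fix an optimal $B$-bounded set $C^*$, and consider the run with $c(C^*)\le\beta<2c(C^*)$.

Let $S^*$ be the union of all components of $G\setminus C^*$ except one of maximum volume. Every component inside $S^*$ has volume at most $W$. The omitted component has demand at most $B$, so
\begin{equation}\label{eq:star}
w(\delta_D[S^*])\ge q.
\end{equation}

Call $P\subseteq V$ \emph{light} if $\vol(P)\le3W/2$. A family $\cF$ of possibly overlapping vertex sets \emph{touches} a demand edge if one of its members contains an endpoint of that edge. The \emph{cost} of $\cF$ is $\sum_{P\in\cF}c(\delta_E(P))$. We say that $\cF$ is \emph{sufficient} if its members are light and the demand edges it does not touch have weight at most $B+s$.

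\begin{lemma}\label{lem:suff}
If $\cF$ is sufficient, then $C=\bigcup_{P\in\cF}\delta_E(P)$ is $(B+s)$-bounded.
\end{lemma}
\begin{proof}
A component of $G\setminus C$ that meets some $P\in\cF$ is contained in $P$. By~\eqref{eq:vol}, its demand is at most $3W/4\le B$. Any other component contains only untouched demand edges.
\end{proof}

It remains to find a sufficient family of cost $\bigo(\alpha\beta)$. The next lemma lets us touch a constant fraction of what $S^*$ touches, within any prescribed set of demand edges.

\begin{lemma}\label{lem:cover}
There is a polynomial-time procedure $\textsc{Cover}(U,m)$, for $U\subseteq D$ and $s/2<m\le W$, that either fails or returns a family of light sets of cost at most $504\alpha\beta$ touching edges of $U$ of total weight at least $m/4$. If $w(U\cap\delta_D[S^*])\ge m$, then with high probability it does not fail.
\end{lemma}
\begin{proof}
Let $\mu(v)$ be the weight of the edges of $U$ incident to $v$. Then $\mu$ is supported on $K$ and $\mu(V)\le2W$. For each $M\in\{m,2m,4m,\dots\}$ with $M\le2W$, we look for a negative-type metric $d$ and a vector $y\in[0,1]^V$ satisfying
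\begin{equation}\label{eq:sdp}
\begin{aligned}
&\textstyle\sum_{uv\in E}c(uv)d(u,v)\le\beta,\qquad\sum_{v}\mu(v)y_v\ge M,\\
&|y_u-y_v|\le d(u,v)&&\forall uv\in E,\\
&\textstyle\sum_v\mu(v)\,(y_a-d(a,v))_+\le2My_a&&\forall a\in K,\\
&\textstyle\sum_v\deg(v)\,(y_a-d(a,v))_+\le Wy_a&&\forall a\in K.
\end{aligned}
\end{equation}
If no $M$ works, we fail. If $w(U\cap\delta_D[S^*])\ge m$, then $\mu(S^*)\ge m$, so one of the values has $M\le\mu(S^*)\le2M$. For this value, the component metric of $C^*$ and the indicator of $S^*$ satisfy~\eqref{eq:sdp}. Indeed, the last two sums vanish for $a\notin S^*$, and for $a\in S^*$ they are the $\mu$-measure and the volume of the component of $a$. It therefore suffices to round an arbitrary solution of~\eqref{eq:sdp} with high probability.

\emph{Sampling pieces.} Choose $t\in(0,1]$ uniformly, put $L=\{v:t\le y_v\le2t\}$, and sample $\cP$ at scale $t/5$. The \emph{pieces} are the nonempty intersections of $L$ with parts of $\cP$. Note that $v\in L$ exactly when $t\in[y_v/2,y_v]$. A supply edge $uv$ therefore has exactly one endpoint in $L$ with probability at most $\frac32|y_u-y_v|\le\frac32d(u,v)$. By~\eqref{eq:cut}, it joins two different pieces with probability at most
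\[
\int_{y_u/2}^{y_u}\frac{5\alpha\,d(u,v)}{t}\,dt\le5\ln2\cdot\alpha\,d(u,v).
\]
It lies on one boundary in the first case and on two in the second. Since $\frac32+10\ln2<9$,
\begin{equation}\label{eq:boundary}
\EE\Big[\sum_{\text{pieces }P}c(\delta_E(P))\Big]\le9\alpha\beta.
\end{equation}

Call a piece $P$ \emph{good} if it is light and $\mu(P)\le3M$. Fix $a\in K$ and condition on a value of $t$ for which $a\in L$. Then $y_a\ge t>0$. By~\eqref{eq:sdp}, the set $\Ball(a,y_a/5)$ has $\mu$-measure at most $5M/2$ and volume at most $5W/4$. By~\eqref{eq:far}, each vertex outside this ball lies in $\cP(a)$ with probability at most $\xi$. If the piece of $a$ is not good, then such vertices contribute more than $M/2$ to its $\mu$-measure or more than $W/4$ to its volume. As $\xi\le m/(24W)\le1/24$, Markov's inequality bounds the probability of this by
\[
\frac{2\xi W}{M/2}+\frac{2\xi W}{W/4}\le\frac16+\frac13=\frac12.
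\]
Hence
\begin{equation}\label{eq:good}
\Pr[a\text{ lies in a good piece}]\ge y_a/4\qquad\text{for all }a\in K.
\end{equation}

\emph{Collecting pieces.} We build $\cF$ one set at a time, writing $T$ for the union of its members. Put $\lambda=M/(144\alpha\beta)$. While $\mu(T)<M/2$, draw a fresh sample and consider
\[
\Gamma=\sum_{\text{good pieces }P}\big(\mu(P\setminus T)-\lambda\cdot c(\delta_E(P))\big).
\]
We have $\sum_{a\notin T}\mu(a)y_a\ge M-\mu(T)\ge M/2$. So~\eqref{eq:boundary} and~\eqref{eq:good} give $\EE[\Gamma]\ge M/8-M/16=M/16$. Also $\Gamma\le3Mn$ always, and thus $\Pr[\Gamma>0]\ge1/(48n)$. With high probability, polynomially many samples therefore contain a good piece $P$ with $\mu(P\setminus T)>\lambda\cdot c(\delta_E(P))$. We add one such piece to $\cF$, and fail if none is found.

Each addition enlarges $T$, so there are at most $n$ of them. At the end $M/2\le\mu(T)\le M/2+3M$. The cost of $\cF$ is at most $\mu(T)/\lambda\le504\alpha\beta$, and the edges of $U$ that it touches have weight at least $\mu(T)/2\ge m/4$.
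\end{proof}

The algorithm calls \textsc{Cover} polynomially many times, with fresh randomness each time. With high probability, then,
\begin{equation}\label{eq:event}
\text{every call }\textsc{Cover}(U,m)\text{ that fails has }w(U\cap\delta_D[S^*])<m.
\end{equation}
We assume this from now on.

The first call is $\textsc{Cover}(D,4q)$. If it succeeds, its output touches weight at least $q$ and is sufficient. Otherwise $\vol(S^*)\le8q$ by~\eqref{eq:vol} and~\eqref{eq:event}. Let $\cQ$ be the polytope of all $(x,z)\in[0,1]^V\times[0,1]^D$ with
\begin{gather*}
\sum_{uv\in E}c(uv)|x_u-x_v|\le\beta,\qquad\sum_{v\in V}\deg(v)x_v\le8q,\qquad\sum_{f\in D}w(f)z_f\ge q,\\
z_{uv}\le x_u+x_v\quad\forall uv\in D.
\end{gather*}
Let $x^*$ and $z^*$ be the indicators of $S^*$ and $\delta_D[S^*]$. Then $(x^*,z^*)\in\cQ$, by~\eqref{eq:star} and because $\delta_E(S^*)\subseteq C^*$. We try to round points of $\cQ$ as follows.

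\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Rounding or separating a point}\label{alg:round}
\textbf{Input} A point $(x,z)\in\cQ$\;
\textbf{Output} A sufficient family, or a linear inequality in the variables $z'$\;
Among the sets $\{v:x_v\ge t\}$ with $t\in[1/8,1/4]$, let $A$ minimize $c(\delta_E(A))$\;
$\cF\gets\{A\}$, \ $U\gets D\setminus\delta_D[A]$, \ $r\gets w(U)-B$\;
\While{$w(U)>B+s$}{
  Call $\textsc{Cover}(U,r/2)$\;
  \lIf{\textnormal{the call fails}}{\textbf{return} the inequality $\sum_{f\in U}w(f)z'_f\le r/2$}
  Add the returned sets to $\cF$, and remove the edges they touch from $U$\;
}
\textbf{return} $\cF$\;
\end{algorithm}
\medskip

\begin{lemma}\label{lem:round}
Algorithm~\ref{alg:round} calls \textsc{Cover} at most eight times. It returns either a sufficient family of cost $\bigo(\alpha\beta)$, or an inequality that $z$ violates and $z^*$ satisfies.
\end{lemma}
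\begin{proof}
Averaging over $t$ gives $c(\delta_E(A))\le8\beta$. Moreover $\vol(A)\le8\sum_v\deg(v)x_v\le64q<3W/2$, so $A$ is light.

The value $r$ does not change during the loop. If the loop is entered, then $s<r\le q$, so the calls to \textsc{Cover} are legal. Each successful call decreases $w(U)$ by at least $r/8$, and after eight of them $w(U)\le B$. A returned family is therefore sufficient and costs at most $8\beta+8\cdot504\alpha\beta$.

Suppose that a call fails. Then $z^*$ satisfies the returned inequality by~\eqref{eq:event}. Let $U_0$ be the initial value of $U$. Since $z\le1$,
\[
\sum_{f\in U_0}w(f)z_f\ge q-\big(W-w(U_0)\big)=r.
\]
Both endpoints of an edge $f\in U_0$ have $x$-value below $1/4$, so $z_f<1/2$. At the failing call $w(U)>B$, which means $w(U_0\setminus U)<r$. Consequently
\[
\sum_{f\in U}w(f)z_f\ge r-\tfrac12\,w(U_0\setminus U)>r/2.\qedhere
\]
\end{proof}

We now run the ellipsoid method. A query point outside $\cQ$ is answered by a violated linear constraint of $\cQ$, where for the first constraint we fix the signs of the differences $x_u-x_v$. A query point in $\cQ$ is passed to Algorithm~\ref{alg:round}, and we stop if it returns a family.

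All inequalities used have encoding length polynomial in the input, regardless of the query points. If every query is answered by such a violated inequality, the method stops after polynomially many queries, and the inequalities it has received have no common solution~\cite[Section~6.4]{GLS}. But $(x^*,z^*)$ satisfies all of them. Hence some query produces a sufficient family of cost $\bigo(\alpha\beta)$, and Lemma~\ref{lem:suff} finishes the proof.
\end{proof}

\subsubsection{Extending to all thresholds}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a randomized polynomial-time algorithm that, given $G$ and $0\le\rho\le\eta<1$, returns an $\eta$-feasible set $C$ such that, with high probability,
\[
c(C)\le\bigo\bigg(\sqrt{\log k\cdot\log\min\Big\{k,\frac{2}{\eta-\rho}\Big\}}\bigg)\cdot\OPT_\rho(G),
\]
where $2/0=\infty$. If the supply graph is $K_h$-minor-free, one can likewise find a $\rho$-feasible set of cost $\bigo(\log h)\cdot\OPT_\rho(G)$. All hidden constants are absolute.
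\end{theorem}
\begin{proof}
If $\eta-\rho\ge2/k$, put $\sigma=\eta-\rho$ and use Theorem~\ref{thm:schemes}(a) with $\xi=\sigma^2/48$. Otherwise put $\sigma=0$ and use Theorem~\ref{thm:schemes}(b). For the minor-free statement put $\sigma=0$ and use Theorem~\ref{thm:schemes}(c). In each case, every induced subgraph with positive demand has an $(\alpha,\sigma^2/48)$-scheme anchored at its demand endpoints, with $\alpha$ of the order of the claimed ratio. Let $B=\rho W$ and $s=\sigma W$. It suffices to find a $(B+s)$-bounded set of cost $\bigo(\alpha)\cdot\OPT(G,B)$.

Apply Theorem~\ref{thm:coarse} with $X=K$ and $\varepsilon=1/100$, and let $C_0$ be the set of edges between different parts. Consider a part $P$ with $w(P)>B+s$. Its excess $q=w(P)-B$ satisfies
\[
s<q\le\frac B{100}+\frac s2<\frac B{100}+\frac q2,
\]
so $q<B/50\le w(P)/50$. Furthermore $\sigma^2/48\le s/(48W)\le s/(48w(P))$. Theorem~\ref{thm:fine} thus applies to $G[P]$ and gives a $(B+s)$-bounded set $C_P$ of cost $\bigo(\alpha)\cdot\OPT(G[P],B)$.

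The union $C$ of $C_0$ and all the sets $C_P$ is $(B+s)$-bounded in $G$. By~\eqref{eq:super},
\[
c(C)\le\bigo(\alpha)\cdot\Big(\OPT(G,B)+\sum_P\OPT(G[P],B)\Big)\le\bigo(\alpha)\cdot\OPT(G,B).\qedhere
\]
\end{proof}

Small slack is now cheap enough that, for most thresholds, we can avoid any violation by aiming slightly lower.

\begin{corollary}\label{cor:most}
Let $\theta\in(0,1)$, and let $b$ be the number of binary digits of $c(E)$. There is a polynomial-time algorithm that always returns a $\rho$-feasible set and, on every instance, has ratio $\bigo(\sqrt{\log k\cdot\log(2b/\theta)})$ for all $\rho$ outside a union of intervals of total length at most $\theta$. For polynomially bounded capacities and $\theta=1/\operatorname{polylog}n$, the ratio is $\bigo(\sqrt{\log n\log\log n})$.
\end{corollary}
\begin{proof}
Put $\sigma=\theta/(b+1)$, and apply Theorem~\ref{thm:main} with thresholds $(\rho-\sigma)_+$ and $\rho$. Let $\ell(\rho)\in\{0,\dots,b\}$ be the number of binary digits of $\OPT_\rho(G)$, where $0$ has no digits. The function $\ell$ is non-increasing, so it has at most $b$ jumps. Outside $b+1$ intervals of length $\sigma$ we therefore have $\rho\ge\sigma$ and $\ell(\rho-\sigma)=\ell(\rho)$. For these thresholds $\OPT_{\rho-\sigma}(G)\le2\,\OPT_\rho(G)$.
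\end{proof}

\subsection{Hierarchical clustering with demands}

Corollary~\ref{cor:tau} carries over to HCD through the top-down reduction of~\cite{SD}, whose charging argument goes back to Charikar and Chatziafratis~\cite{CC}. We repeat the argument to track the parameter $\tau$.

\begin{theorem}\label{thm:hcd}
HCD has a randomized polynomial-time $\bigo(\sqrt{\log2\tau})$-approximation algorithm.
\end{theorem}
\begin{proof}
In any clustering tree, the supply edges whose lowest common cluster has demand above $B$ form a $B$-bounded set. Integrating over $B$ shows that every tree costs at least $\int_0^\infty\OPT(G,B)\,dB$.

Start from the cluster $V$. Split a cluster of demand $0$ into singletons, at no cost. For a cluster $P$ of demand $r>0$, apply Corollary~\ref{cor:tau} to $G[P]$ with $\rho=1/2$ and $\eta=3/4$, and recurse on the components. The vertex cover number does not grow in induced subgraphs, so every call has ratio at most some $\gamma=\bigo(\sqrt{\log2\tau})$. The split of $P$ contributes at most
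\[
\gamma r\cdot\OPT(G[P],r/2)\le8\gamma\int_{3r/8}^{r/2}\OPT(G[P],B)\,dB.
\]
Proper descendants of $P$ have demand at most $3r/4$. Hence the clusters whose interval $(3r/8,r/2]$ contains a given $B$ are pairwise disjoint. By~\eqref{eq:super}, the total cost is at most $8\gamma\int_0^\infty\OPT(G,B)\,dB$.
\end{proof}

\section{Graph Partitioning with Demands on Trees}\label{sec:tree}

On supply trees, Theorem~\ref{thm:main} gives a single-criterion constant ratio for every $\rho$, but the constant is large. For fixed $\rho$, the best possible constant lies between $2$ and $4$ under the Unique Games Conjecture~\cite{SD}. We show that it is $2$.

\subsection{A single core}

In the \emph{core problem} we are given a supply tree $T$, a threshold $B$, and a nonempty connected set $R\subseteq V$ with $w(R)\le B$. We seek a cheapest set of edges, none of them inside $R$, whose removal leaves demand at most $B$ in the component containing $R$.

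\begin{lemma}\label{lem:core}
The core problem has a deterministic polynomial-time $2$-approximation algorithm.
\end{lemma}
\begin{proof}
If $W\le B$, return $\emptyset$. Otherwise root $T$ at some $o\in R$, and write $p(v)$ for the parent of $v$. By trying all edges, guess a most expensive edge $e^*$ of an optimal solution $C^*$. Cut $e^*$ and discard the subtree below it, which leaves a tree $T'$. Put $q=w(V_{T'})-B$. If $q\le0$, we are done. Otherwise call an edge of $T'$ \emph{forbidden} if it lies inside $R$ or costs more than $c(e^*)$.

Let $\Omega$ be the polytope of all $y\in[0,1]^{V_{T'}}$ with $y_o=0$ and $y_{p(v)}\le y_v$ for $v\ne o$, with equality on forbidden edges. Let $g(y)=\sum_{v\ne o}c(p(v)v)\,(y_v-y_{p(v)})$. By linear programming, find $y\in\Omega$ that minimizes $g$ subject to
\[
\sum_{uv\in D_{T'}}w(uv)\min\{1,y_u+y_v\}\ge q.
\]
The indicator of the vertices that $C^*$ separates from $o$ is feasible, so $g(y)\le c(C^*)-c(e^*)$.

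Assign each demand edge of $T'$ to an endpoint with the larger $y$-value, and let $\nu(v)$ be the weight assigned to $v$. The vector with coordinates $\min\{1,2y_v\}$ has $g$-value at most $2g(y)$ and belongs to
\[
\Omega'=\Big\{y'\in\Omega:\sum_v\nu(v)y'_v\ge q\Big\}.
\]
Let $\hat y$ be an extreme point of $\Omega'$ that minimizes $g$. A \emph{block} is a maximal connected set on which $\hat y$ is constant. At most one block has a value in $(0,1)$. Indeed, two such blocks could be shifted by small amounts $\pm(\epsilon_1,\epsilon_2)\ne(0,0)$ that preserve $\sum_v\nu(v)\hat y_v$, and both resulting vectors would lie in $\Omega'$.

If there is a fractional block, raise its value to $1$. The blocks below it already have value $1$, so we stay in $\Omega'$. Only the term of $g$ for the edge entering the block from above can increase. This edge is not forbidden, so $g$ grows by at most $c(e^*)$.

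Now cut the edges on which the value changes from $0$ to $1$. This separates all vertices of value $1$ from $o$, and the demand assigned to them is at least $q$. The solution is therefore feasible. Together with $e^*$, it costs at most $2\big(c(C^*)-c(e^*)\big)+2c(e^*)=2c(C^*)$.
\end{proof}

\subsection{Guessing the cores}

\begin{theorem}\label{thm:tree}
For every fixed $\rho\in(0,1)$, GPD on supply trees has a deterministic single-criterion $2$-approximation algorithm. Its running time is $n^{\bigo(1/\rho)}$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
Let $B=\rho W$ and $t=\lceil1/\rho\rceil$. By~\cite[Lemma~5.2]{SD}, one can find in polynomial time a set $L$ of at most $t-1$ vertices such that every component of $T\setminus L$ has demand at most $W/t\le B$. Let $S$ be the smallest subtree containing $L$. Its leaves belong to $L$. Its edges therefore split into at most $2t$ paths whose inner vertices lie outside $L$ and have degree two in $S$.

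Enumerate all $Q\subseteq E_S$ with $|Q|\le4t$. For each component $H$ of $T\setminus Q$ that meets $L$, apply Lemma~\ref{lem:core} to $H$ with the core $V_H\cap V_S$. Discard $Q$ if one of these cores has demand above $B$. Otherwise, $Q$ together with the returned edges is a candidate. Every candidate is $B$-bounded, since each of its components contains a core or avoids $L$. We return the cheapest candidate.

Let $C^*$ be optimal, and let $Q^*$ consist of the first and the last edge of $C^*$ on each of the paths that $C^*$ meets. Any other edge of $C^*\cap E_S$ lies between two edges of $Q^*$ on one path, and so belongs to a component of $T\setminus Q^*$ that avoids $L$. Thus no core for $Q^*$ contains an edge of $C^*$. It follows that $Q^*$ is not discarded, and that $C^*\cap E_H$ is feasible for the core problem in each $H$. The candidate for $Q^*$ costs at most $c(Q^*)+2\sum_Hc(C^*\cap E_H)\le2c(C^*)$.
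\end{proof}

\section*{Generative AI usage disclosure}

An AI model developed the arguments in this paper and wrote the text. The proofs have not been refereed or formally verified.

\appendix

\section{Deferred Proofs}\label{app:schemes}

\subsection{Proof of Theorem~\ref{thm:schemes}(b)}
\begin{proof}
We use the partition of C\u{a}linescu, Karloff, and Rabani~\cite{CKR}. Choose a radius $R\in[0,\Delta/2]$ and an ordering of $X$, uniformly and independently. Assign each vertex to the first anchor within distance $R$, and put all unassigned vertices in one further part. Every anchor is assigned, so its part has diameter at most $\Delta$. This gives~\eqref{eq:far} with $\xi=0$.

Fix $uv\in E$, and list the anchors as $a_1,a_2,\dots$ by non-decreasing distance from $\{u,v\}$. Suppose that $u$ and $v$ are separated, and let $a_j$ be the first anchor in the random order whose ball of radius $R$ meets $\{u,v\}$. This ball contains exactly one of the two vertices, which confines $R$ to an interval of length at most $d(u,v)$. Also $a_j$ precedes $a_1,\dots,a_{j-1}$, since their balls meet $\{u,v\}$ as well. The probability of separation is therefore at most $\sum_{j\le|X|}2d(u,v)/(j\Delta)$, which gives~\eqref{eq:cut}.
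\end{proof}

\subsection{Proof of Theorem~\ref{thm:schemes}(c)}
\begin{proof}
Conroy and Filtser~\cite[Theorems~2, 4 and~5]{CF} show the following for an absolute constant $\gamma_0>0$. Given a $K_h$-minor-free graph with edge lengths and $\Delta>0$, one can efficiently sample a partition into parts of diameter at most $\Delta$ in the shortest-path metric, such that any given ball of radius $\gamma\Delta$ with $\gamma\le\gamma_0$ lies in a single part with probability at least $e^{-\bigo(\gamma\log h)}$.

Give each supply edge $uv$ the length $d(u,v)$, contract the edges of length zero, and apply this result to each connected component. Shortest-path distances dominate $d$, so~\eqref{eq:far} holds with $\xi=0$. For a supply edge $uv$, put $\gamma=d(u,v)/\Delta$. If $\gamma\le\gamma_0$, the edge is cut with probability at most $1-e^{-\bigo(\gamma\log h)}=\bigo(\gamma\log h)$. Otherwise the probability is at most $1\le\gamma/\gamma_0$. This gives~\eqref{eq:cut}.
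\end{proof}

\end{document}
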